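# A FOUR-POINT THRESHOLD FOR GAUSS–HERMITE FEEDBACK CONTROL OF NONDEGENERATE DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward schemes for stochastic optimal control compute a feedback law after replacing the Brownian increment by an $L$-point Gauss–Hermite rule, $L\ge2$. We ask whether the optimal feedback of the discrete problem becomes optimal for the true diffusion as the time step tends to zero. We consider uniformly elliptic problems, in any dimension, with a compact control set, bounded $C^{1,1}$ coefficients, and Lipschitz semiconcave costs. The answer is positive for all such problems if and only if $L\ge4$, and the loss then decays at an algebraic rate. For $L=2$ and $L=3$ there are problems whose discrete values converge while every optimal discrete feedback loses a fixed amount. In two dimensions this happens even with analytic data. We also give a convex unconstrained problem on which the gradient projection iteration with $L=2$, started from zero and run without a spatial grid, fails in the same way.

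**Key words.** stochastic optimal control, feedback control, Gauss–Hermite quadrature, gradient projection methods, semi-Lagrangian schemes

**AMS subject classifications.** 60H35, 65M15, 49L20, 93E20

## 1. Introduction.

A numerical method for a stochastic optimal control problem returns an approximate optimal cost and a control. In applications the control is then used on the original system, whose noise differs from the noise in the scheme.

This work is about the cost of that substitution. Our starting point is Algorithm 2 of Gong, Liu, Tang, Zhao, and Zhou [8]. It builds a feedback law backward in time by projected gradient steps, and evaluates conditional expectations by an $L$-point Gauss–Hermite rule. The cost of the law is then measured by Monte Carlo simulation. The error analysis of [8], which concerns deterministic controls, allows any $L\ge2$. It is natural to ask whether any $L\ge2$ also suffices for feedback controls.

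The closest earlier results fall into three groups. (i) Convergence of the discrete *values* is classical [1, 3, 13]. Rates are given in [4, 17], and in [10] for random quadrature rules. (ii) Near optimality of discrete *feedbacks* is known when the discrete model keeps the Brownian noise. See [9, 12, 18] for exact sampling and [2] for the Euler scheme with Gaussian increments. (iii) In problems without control, the error of a binomial tree contains a term of order $\Delta t$ that oscillates with the position of the lattice [5, 19].

These results do not decide the question. Changing the control during one step changes the cost by $\mathcal O(\Delta t)$, so even a first order error in the values can change the minimizer completely. We know of no earlier convergence theorem or counterexample for the closed-loop cost with controlled diffusion and a fixed quadrature rule.

We show that the answer depends on the arithmetic of the nodes.

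- For $L\ge4$ the nodes generate a dense subgroup of $\mathbb R$. Under Assumption 2.1, which includes uniform ellipticity, this forces the second differences of the error to vanish on average. The optimal discrete feedback then loses at most $C\Delta t^\gamma$ for some $\gamma>0$ (Theorem 4.5).
- For $L=2,3$ the nodes lie on a lattice, and the oscillation in (iii) can persist. The discrete controller pays $\mathcal O(\Delta t)$ to move to a favorable position relative to the lattice, which the discrete noise preserves. Brownian noise destroys that position at once. In our example the payment is repeated on a positive fraction of all steps, and the loss does not tend to zero (Theorem 5.4).

Section 2 states the problem and the known estimates that we use. Section 3 defines the discrete feedback and relates it to the gradient projection method. The error bound is proved in section 4, and the counterexamples are in section 5. Section 6 contains closing remarks.

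## 2. Problem setup.

Let $W$ be a $d$-dimensional Brownian motion and $\mathcal C$ a closed convex subset of a Euclidean space. For a progressively measurable, square integrable control $u$ with values in $\mathcal C$, consider

$$dx_t=b(x_t,u_t)\,dt+\sigma(x_t,u_t)\,dW_t,\qquad J(u)=\mathbb E\Big[\int_0^T\big(h(x_t)+j(u_t)\big)dt+k(x_T)\Big],\tag{1}$$

with $x_0\in\mathbb R^d$ given. Let $V(t,x)$ be the optimal cost from the initial point $(t,x)$.

**Assumption 2.1.**

- *The set $\mathcal C$ is compact, and $b,\sigma,j$ are bounded and continuous. The $x$-derivatives of $b$ and $\sigma$ are bounded and Lipschitz in $x$, uniformly in $u$.*
- *The $d\times d$ matrix $\sigma$ satisfies $\sigma\sigma^\top\ge\kappa I$ for some $\kappa>0$.*
- *The functions $h$ and $k$ are Lipschitz and semiconcave, that is, their distributional Hessians are bounded above.*

Below, $C$ and $c$ denote positive constants independent of the discretization. Put

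$$\Gamma(t,x,u)=\partial_tV+b(x,u)\cdot DV+\tfrac12\operatorname{tr}\big(\sigma\sigma^\top(x,u)D^2V\big)+h(x)+j(u).$$

We use three classical facts, valid under Assumption 2.1.

**(F1)** The function $V$ is a classical solution of $\min_u\Gamma(t,x,u)=0$ for $t<T$. There is $\alpha\in(0,1)$ with the following property. For $0<\tau\le1$, the functions $\partial_tV+h$, $DV$, $D^2V$, and hence $\Gamma(\cdot,\cdot,u)$, are bounded by $C\tau^{-2}$ on $[0,T-\tau]\times\mathbb R^d$. They are also $\alpha$-Hölder continuous there, with constant $C\tau^{-2}$, for the distance $|x-y|+|t-s|^{1/2}$. This is the interior Evans–Krylov estimate [15, 20], applied to $V-(T-t)h(y)-k(y)$ on cylinders of radius $\sqrt\tau$ around $y$.

**(F2)** For every control and every Borel $f\ge0$, Krylov's estimate [11, Chapter 2] gives
$$\mathbb E\int_0^Tf(t,x_t)\,dt\le C\|f\|_{L^{d+1}([0,T]\times\mathbb R^d)}.$$

**(F3)** Under a constant control, the transition density from $x$ to $y$ over a time $t\le T$ is at most $Ct^{-d/2}e^{-c|x-y|^2/t}$, uniformly in the control [7, Chapter 6].

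## 3. The discrete feedback.

Let $\Delta t=T/N$, $t_n=n\Delta t$, and $\delta=\sqrt{\Delta t}$. Let $\xi$ have $d$ independent coordinates, each distributed according to the $L$-point Gauss–Hermite rule for $\mathcal N(0,1)$, with $L\ge2$. Thus $\xi$ is bounded and symmetric, with identity covariance. Define the one-step cost

$$S^u\phi(x)=\mathbb E\,\phi\big(x+b(x,u)\Delta t+\delta\sigma(x,u)\xi\big)+\Delta t\big(h(x)+j(u)\big).$$

The discrete problem is solved by

$$v_N=k,\qquad v_n(x)=\min_{u\in\mathcal C}S^uv_{n+1}(x)=S^{u_n(x)}v_{n+1}(x).\tag{2}$$

Any Borel choice of the minimizers $u_n$ is an *optimal discrete feedback*. We apply a feedback to the true system (1) by setting

$$\hat u_t=u_n(x_{t_n}),\qquad t_n\le t<t_{n+1}.$$

Its *loss* is $J(\hat u)-V(0,x_0)\ge0$. Our error bound allows (2) to be solved inexactly.

**Definition 3.1.** *An approximate solution of (2) consists, for each $N$, of Borel maps $u_n:\mathbb R^d\to\mathcal C$ and functions $v_n$ that are Lipschitz and semiconcave uniformly in $n$ and $N$. For some $\beta>0$ they must satisfy*

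$$\begin{aligned}|v_N(x)-k(x)|&\le C(1+|x|)\Delta t^\beta,\\ \big|v_n(x)-\min_uS^uv_{n+1}(x)\big|+\big|v_n(x)-S^{u_n(x)}v_{n+1}(x)\big|&\le C(1+|x|)\Delta t^{1+\beta}.\end{aligned}\tag{3}$$

Under Assumption 2.1 the exact solution qualifies, by the usual argument [21, Chapter 4]. Indeed, let $X^x$ be the discrete state started at $x$ under a fixed adapted control. The Burkholder and Gronwall inequalities give
$$\mathbb E|X^{x+z}-X^x|^4+\mathbb E|X^{x+z}+X^{x-z}-2X^x|^2\le C|z|^4$$
at every step. Hence the costs of all controls are uniformly Lipschitz and semiconcave in $x$, and so is their infimum $v_n$.

We also record a stability property. Let $\|\phi\|_*=\sup_x|\phi(x)|(1+|x|^2)^{-1/2}$. Since $\xi$ is centered,

$$\|S^u\phi-S^u\psi\|_*\le(1+C\Delta t)\|\phi-\psi\|_*,\tag{4}$$

and the same bound holds for $\min_uS^u$.

**3.1. Relation to the gradient projection method.** Let $d=1$ and $p_{n+1}=v_{n+1}'$. Put $Y=x+b\Delta t+\delta\sigma\xi$, $\bar p=\mathbb E\,p_{n+1}(Y)$, and $q=\delta^{-1}\mathbb E[p_{n+1}(Y)\xi]$. Where the derivatives exist,

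$$\partial_xS^uv_{n+1}=\bar p+\Delta t\,(h'+\bar p\,b_x+q\sigma_x),\qquad \Delta t^{-1}\partial_uS^uv_{n+1}=\bar p\,b_u+q\sigma_u+j'.\tag{5}$$

These are the adjoint step and the gradient of [8, (41), (42), (61)], except that [8] multiplies $b_x$ and $b_u$ by $p_n$ instead of $\bar p$. The two versions coincide when $b=0$. Up to this difference, Algorithm 2 of [8] is a projected gradient method for (2) that stores $p_n$ on a grid. The next result accounts for the grid.

**Proposition 3.2.** *Let Assumption 2.1 hold with $d=1$ and with $b,\sigma$ independent of $x$. On the grid $\Delta x\,\mathbb Z$, $\Delta x\le1$, let $p_N$ be the linear interpolant of $k'$. At each node let $u_n$ minimize $S^uv_{n+1}$, and set $p_n=\bar p+\Delta t\,h'$. Here $h',k'$ are right derivatives and $v_n$ is a primitive of $p_n$. Extend $p_n$ linearly, and extend $u_n$ by its value at a nearest node.*

*Then, for suitable integration constants, the left sides of (3) are at most $C(1+|x|)\Delta x$. In particular, $(v_n,u_n)$ is an approximate solution if $\Delta x\le\Delta t^{1+\beta}$.*

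*Proof.* Suppose $|p_{n+1}|\le\Lambda$ and $p_{n+1}'\le\Lambda$. Then $z=\min_uS^uv_{n+1}$ satisfies $|z'|\le\Lambda'$ and $z''\le\Lambda'$, with $\Lambda'=\Lambda+C\Delta t$. At a node, $p_n$ is a supergradient of a function touching $z$ from above, so it lies between the one-sided derivatives of $z$. Thus $|p_n|\le\Lambda'$ and $p_n'\le\Lambda'$, and these bounds are uniform in $n$.

On each cell, both $p_n-\Lambda'x$ and $z'-\Lambda'x$ lie between the endpoint values of the nonincreasing function $p_n-\Lambda'x$. Choose $v_n(0)=z(0)$ and sum over cells. This gives $|v_n-z|\le C(1+|x|)\Delta x$. The same argument applies to $v_N-k$. Using the control of a nearest node costs at most $C\Delta x$, by the Lipschitz bounds. ∎

Suppose in addition that $b=0$, that $\sigma$ is affine, and that $h,j,k$ are convex and $C^1$. Then each $p_n$ is nondecreasing and the one-step cost is convex in $u$, so every fixed point of the projection step is a minimizer. In this case Proposition 3.2 describes Algorithm 2 of [8] itself, run to convergence on an unbounded grid.

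## 4. Error estimates.

Throughout this section Assumption 2.1 holds, $(v_n,u_n)$ is an approximate solution, and $N$ is large. We study the quadrature rule first, then the second differences of $v_n-V$, and finally the loss.

**4.1. Preliminary results on the quadrature rule.** Let $\mu$ be the law of $\xi$. We say that $g\in\mathbb R^d$ has *length at most $Q$* if it is a sum of at most $Q$ differences of points in the support of $\mu$. The following bound is a standard part of the coupling theory of random walks [16].

**Lemma 4.1.** *Let $L\ge2$. If $g$ has length at most $Q$, then*
$$\|\mu^{*i}-\mu^{*i}(\cdot-g)\|_{TV}\le CQ(i+1)^{-1/2},\qquad i\ge0.$$

*Proof.* By the triangle inequality we may assume that $g$ is the difference of two support points. Write $\mu=c\nu+(1-c)\mu'$, with $\nu$ uniform on these points and $\mu'$ a probability measure. Condition on the number $B$ of steps drawn from $\nu$ and on the other steps. The binomial law with parameters $(B,1/2)$ differs from its unit shift by at most $C(B+1)^{-1/2}$ in total variation. Finally, $\mathbb E(B+1)^{-1}\le(c(i+1))^{-1}$. ∎

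**Lemma 4.2.** *Let $L\ge4$ and $M'>0$. For each $\theta\in(0,1/2]$ there is a set $\mathcal Z$ in the ball $B_{M'+1}(0)$ that comes within $\theta$ of every point of $B_{M'}(0)$. It has at most $\theta^{-C}$ elements, each of length at most $\theta^{-C}$.*

*Proof.* We first find two positive nodes with irrational ratio. Let $m=\lfloor L/2\rfloor\ge2$, and let $y_1<\dots<y_m$ be the squares of the positive nodes. By the explicit form of the Hermite polynomial, they are the roots of a monic integer polynomial. Their sum is $L(L-1)/2$, and their product is the odd number $(2m-1)!!$ or $(2m+1)!!$.

Suppose all ratios of positive nodes are rational. Then $y_i=rl_i^2$, with distinct positive integers $l_i$ whose greatest common divisor is one. The value of the sum shows that $r$ is rational. Hence the algebraic integers $y_i$ are integers, and so is $r$. The value of the product shows that all $l_i$ are odd. Therefore

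$$m(2m+1)\ge\frac{L(L-1)}2\ge\sum_{i=1}^m(2i-1)^2=\frac{m(2m+1)(2m-1)}3.$$

This forces $L=5$ and $(y_1,y_2)=(1,9)$. But for $L=5$ the product is $15$, a contradiction.

Let $\xi',\xi''$ be nodes with irrational ratio. This ratio is algebraic. By the approximation theorems of Dirichlet and Liouville, for every integer $Q\ge2$ there are integers $l,l'$ of size at most $CQ$ such that $a=2|l\xi'-l'\xi''|$ satisfies $Q^{-C}\le a\le C/Q$. Since the rule is symmetric, $a$ times a coordinate vector has length at most $CQ$. Take $Q=\lceil C/\theta\rceil$ and $\mathcal Z=a\mathbb Z^d\cap B_{M'+1}(0)$. ∎

**4.2. The second differences of the error.** Let $w_n=v_n-V(t_n,\cdot)$. Taylor's formula and (F1) give, for $t_{n+1}\le T-\tau$,

$$\big|S^uV(t_{n+1},\cdot)(x)-V(t_n,x)-\Delta t\,\Gamma(t_n,x,u)\big|\le C\tau^{-2}\delta^{2+\alpha}.\tag{6}$$

Any algebraic rate for the values will suffice, so we derive a crude one. Sharper rates are in [17].

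**Lemma 4.3.** *Let $L\ge2$, and define $R>0$ by $R^4=\delta^{\min\{\alpha/5,\,2\beta\}}$. Then $|w_n(x)|\le C(1+|x|)R^4$.*

*Proof.* By (3) and (4), $v_n$ differs from the exact solution of (2) by at most $C\Delta t^\beta$ in $\|\cdot\|_*$. For $t_n\ge T-2\tau$, that solution and $V(t_n,\cdot)$ are both within $C\sqrt\tau$ of $k$ in this norm. For earlier times, (4) and (6) add at most $C\tau^{-2}\delta^\alpha$. Take $\tau=\delta^{2\alpha/5}$. ∎

From now on $\tau\in[R,1]$ is a free parameter. We write $X\lesssim Y$ for $X\le C\tau^{-C}Y$, and in this section $\mathcal O(\cdot)$ allows the same factor. Fix $M\ge1$ such that $|\sigma(x,u)\xi|\le M$ always holds, and define

$$\mathcal D_z\phi(x)=\frac{\phi(x+\delta z)+\phi(x-\delta z)-2\phi(x)}{\Delta t},\qquad \Omega_n(x)=\sup_{|z|\le M}|\mathcal D_zw_n(x)|.$$

We need three preliminary estimates, all for $t_n\le T-\tau$. First, $w_n$ is semiconcave with constant $\lesssim1$. Comparing its values at distance $R^2$ gives

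$$|w_n|\lesssim R^4,\qquad |Dw_n|\lesssim R^2\quad\text{a.e. on }|x|\le3/\tau.\tag{7}$$

Second, let $m_n(x)$ be $\delta^{-1}$ times the essential oscillation of $Dw_n$ on $B_{2M\delta}(x)$. For $|z|,|z'|\le2M$ and $|y|\le1/\tau$,

$$|\mathcal D_zw_n-\mathcal D_{z'}w_n|\le|z-z'|\,m_n,\qquad\int_{B_{2R}(y)}m_n\,dx\lesssim R^d.\tag{8}$$

The first inequality is immediate. For the second, recall that a convex function $f$ satisfies $\operatorname{ess\,sup}_{B_r}|Df|\le Cr^{-1-d}\int_{B_{2r}}|f|$; see [6, section 6.3]. Subtracting an affine function and using Poincaré's inequality twice, we get
$$\operatorname{osc}_{B_r}Df\le Cr^{1-d}|D^2f|(B_{2r}).$$
By semiconcavity, it follows that $m_n(x)\lesssim1+\delta^{-d}|D^2w_n|(B_{4M\delta}(x))$. Testing the Laplacian of $w_n$ against a cutoff at scale $R$, and using semiconcavity and (7), gives $|D^2w_n|(B_{3R}(y))\lesssim R^d$. Fubini's theorem now yields (8).

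Third, for $t_{n+1}\le T-\tau$ and $|x|\le2/\tau$, estimates (6) and (7) and the symmetry of $\xi$ give

$$\frac{S^uv_{n+1}-v_n}{\Delta t}=\Gamma(t_n,x,u)+\frac{w_{n+1}-w_n}{\Delta t}+\frac12\mathbb E\,\mathcal D_{\sigma(x,u)\xi}w_{n+1}+\mathcal O(R^2).\tag{9}$$

By (3), the negative part of the left side is $\mathcal O(R^2)$ for every $u$. The whole left side is $\mathcal O(R^2)$ for $u=u_n(x)$.

**Lemma 4.4.** *If $L\ge4$, there is $\gamma_1>0$, independent of $\tau$, such that*

$$\Delta t\sum_{t_n\le T-2\tau}\int_{|x|\le1/\tau}\Omega_n\,dx\lesssim\delta^{\gamma_1}.$$

*Proof.* Fix $t_{n_0}\le T-2\tau$ and $|y|\le1/\tau$. Put $K=\lceil R^2/\Delta t\rceil$ and $n_1=n_0+2K$, so that $t_{n_1}\le T-\tau$. Choose $u^0$ with $\Gamma(t_{n_0},y,u^0)=0$, and let
$$\sigma_0=\sigma(y,u^0),\qquad P\phi(x)=\mathbb E\,\phi(x+\delta\sigma_0\xi),\qquad f_n=\frac{Pw_{n+1}-w_n}{\Delta t}.$$
Use (9) with $u=u^0$, together with (F1) and (8). For $n_0\le n<n_1$, the negative part of $f_n$ satisfies
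$$f_n^-\lesssim R^\alpha+R\,m_{n+1}\quad\text{on }B_{2R}(y).$$

We turn this one-sided bound into an $L^1$ bound. Let $\zeta$ be a smooth cutoff at scale $R$, with values in $[0,1]$, equal to one on $B_{3R/2}(y)$ and supported in $B_{2R}(y)$. Then

$$F_n:=\frac{P(\zeta w_{n+1})-\zeta w_n}{\Delta t}=\zeta f_n+\frac{\mathbb E\big[(\zeta(x+\delta\sigma_0\xi)-\zeta(x))\,w_{n+1}(x+\delta\sigma_0\xi)\big]}{\Delta t}.$$

The last term is supported in $B_{3R}(y)$. By (7) and $\mathbb E\xi=0$, it is $\mathcal O(R^{-2}R^4+R^{-1}R^2)=\mathcal O(R)$. Hence $\|F_n^-\|_1\lesssim R^{d+\alpha}$. Since $P$ preserves integrals,
$$\Delta t\sum_{n=n_0}^{n_1-1}\int F_n\,dx=\int\zeta(w_{n_1}-w_{n_0})\,dx=\mathcal O(R^{d+4}).$$
As $|F_n|=F_n+2F_n^-$, we conclude that

$$\Delta t\sum_{n=n_0}^{n_1-1}\|F_n\|_1\lesssim R^{d+2+\alpha}.\tag{10}$$

Take $\mathcal Z$ from Lemma 4.2 with $M'=M/\sqrt\kappa$ and $\theta$ small, and let $g\in\mathcal Z$. A second difference is a product of two first differences. Applying Lemma 4.1 to each half of $P^i$ gives
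$$\Delta t\,\|\mathcal D_{\sigma_0g}P^i\phi\|_1\le\frac{\theta^{-C}}{i+1}\|\phi\|_1.$$
We apply this to the identity
$$\zeta w_n=P^{n_1-n}(\zeta w_{n_1})-\Delta t\sum_{i=n}^{n_1-1}P^{i-n}F_i$$
and sum over $n_0\le n\le n_0+K$. By (7) and (10),

$$\Delta t\sum_{n=n_0}^{n_0+K}\int_{B_R(y)}|\mathcal D_{\sigma_0g}w_n|\,dx\lesssim\theta^{-C}\big(R^{d+4}+R^{d+2+\alpha}\log(1/\delta)\big)\lesssim\theta^{-C}R^{d+2+\alpha/2}.$$

By (8), $\Omega_n\le\sum_{g\in\mathcal Z}|\mathcal D_{\sigma_0g}w_n|+C\theta m_n$. Therefore

$$\Delta t\sum_{n=n_0}^{n_0+K}\int_{B_R(y)}\Omega_n\,dx\lesssim R^{d+2}\big(\theta^{-C}R^{\alpha/2}+\theta\big).$$

Choose $\theta$ to be a small positive power of $R$. The region in the statement is covered by $\lesssim R^{-d-2}$ such cylinders, and the lemma follows. ∎

We can now bound the loss.

**Theorem 4.5.** *Let Assumption 2.1 hold and let $L\ge4$. For every approximate solution of (2) there are $C,\gamma>0$ such that*

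$$0\le J(\hat u)-V(0,x_0)\le C\Delta t^\gamma.$$

*In particular, this holds for every optimal discrete feedback, and for the grid scheme of Proposition 3.2 with $\Delta x\le\Delta t^{1+\beta}$.*

*Proof.* Let $n_*$ be the last index with $t_{n_*}\le T-2\tau$. On $[t_{n_*},T]$, the expected cost of any control is within $C\sqrt\tau$ of $\mathbb E\,k(x_{t_{n_*}})$. Itô's formula on $[0,t_{n_*}]$ thus gives

$$J(\hat u)-V(0,x_0)\le\mathbb E\int_0^{t_{n_*}}\Gamma(t,x_t,\hat u_t)\,dt+C\sqrt\tau.$$

Let $G_n(x)=\Gamma(t_n,x,u_n(x))\mathbf 1_{|x|\le1/\tau}$. We have $\mathbb P(|x_{t_n}|>1/\tau)\le C\tau^3$. The bound and the Hölder estimate for $\Gamma$ in (F1) then imply

$$J(\hat u)-V(0,x_0)\le\Delta t\sum_{1\le n<n_*}\mathbb E\,G_n(x_{t_n})+C\sqrt\tau+C\tau^{-2}\delta^\alpha.\tag{11}$$

Subtract (9) at a minimizer of $\Gamma(t_n,x,\cdot)$ from (9) at $u_n(x)$. The time difference cancels, and we get $0\le G_n\lesssim\Omega_{n+1}+R^2$. Also $G_n\lesssim1$. By Lemma 4.4, for some $\gamma_2>0$,
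$$\Delta t\sum_{n<n_*}\int G_n^{d+1}dx\lesssim\delta^{\gamma_2}.$$

The control is constant on $[t_{n-1},t_n)$. For $t$ in the first half of this interval, (F3) gives
$$\mathbb E[G_n(x_{t_n})\mid\mathcal F_t]\le C(\varrho*G_n)(x_t),$$
where $\varrho$ is the centered Gaussian density with covariance $C\Delta t\,I$. Integrate in $t$, sum over $n$, and apply (F2) and Young's inequality. The first term on the right of (11) is then $\lesssim\delta^{\gamma_2/(d+1)}$.

The loss is therefore at most $C\sqrt\tau+C\tau^{-C}\delta^{\gamma_3}$ for some $\gamma_3>0$. Take $\tau$ to be a sufficiently small positive power of $\delta$. ∎

## 5. Counterexamples.

For $L=2$ put $\lambda=1$, and for $L=3$ put $\lambda=\sqrt3$. In one dimension $\xi$ takes each of the values $\pm\lambda$ with probability $1/(2\lambda^2)$, and is zero otherwise. In this section $v_n$ is the exact solution of (2).

**Example 1.** Let $d=1$, $x_0=0$, $T=1000$, $\mathcal C=[1/2,1]$, and

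$$dx_t=u_t\,dW_t,\qquad h(x)=-|\tanh x|,\qquad j(u)=3(1-u),\qquad k=0.$$

We have $h=g-|x|$, where $g=|x|-|\tanh x|$ has a Lipschitz second derivative with $0\le g''\le1$. Thus $h''\le1$, Assumption 2.1 holds, and the discrete values converge by Lemma 4.3.

The optimal control is the constant $u=1$. To see this, consider its cost $V(t,x)=\int_0^{T-t}\mathbb E\,h(x+W_r)\,dr$. It satisfies $\frac12V_{xx}=\mathbb E\,h(x+W_{T-t})-h(x)\le1$, so that $\Gamma\ge3(1-u)-(1-u^2)\ge1-u$. By Itô's formula, every control satisfies

$$J(u)-V(0,0)\ge\mathbb E\int_0^T(1-u_t)\,dt.\tag{12}$$

Write $s=\lambda\delta$, $P_u\phi(x)=\mathbb E\,\phi(x+u\delta\xi)$, and $P=P_1$. These operators commute. Viewing second derivatives as measures, we have

$$(P-P_u)\phi(x)=\frac1{2\lambda^2}\int_{us}^s\phi''([x-y,x+y])\,dy.\tag{13}$$

In particular, $(P-P_u)\phi\le\Lambda(1-u)\Delta t$ whenever $\phi''\le\Lambda$ and $\Lambda\ge0$.

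The discrete cost of $u=1$ is $\bar v_n=\Delta t\sum_{i<N-n}P^ih$. It satisfies

$$|(P-I)\bar v_n|=\Delta t\,|P^{N-n}h-h|\le\Delta t.\tag{14}$$

Put $a_n=\Delta t\sum_{i<N-n}P^ig''$ and $e_n=P^{N-n}|\cdot|-|\cdot|$. Both are uniformly bounded and Lipschitz. The function $H_n=\Delta t\sum_{i<N-n}P^i|\cdot|$ is piecewise linear with kinks in $s\mathbb Z$, and $(P-I)H_n=\Delta t\,e_n$. Hence $H_n'$ jumps by $2s\,e_n(z)$ at $z\in s\mathbb Z$. Taylor's formula gives $(P-I)(\bar v_n+H_n)=\frac12\Delta t\,a_n+\mathcal O(\delta^3)$. With (14), this shows that

$$\bar v_n''(B)=\int_Ba_n\,dx-2s\sum_{z\in B\cap s\mathbb Z}e_n(z),\qquad|a_n-2e_n|\le2+C\delta,\tag{15}$$

for bounded Borel sets $B$.

We first show that the discrete controller gains an amount of order $\Delta t$ by deviating from $u=1$.

**Lemma 5.1.** *For large $N$, $\int_{-1}^1(\bar v_0-v_0)\,dx\ge\Delta t/5$.*

*Proof.* Let $|x|\le1$ be at distance $\theta s$ from $s\mathbb Z$, with $\theta\le1/8$. For $s/2<y<s$, the interval $[x-y,x+y]$ contains one lattice point if $y<(1-\theta)s$, and two otherwise. By (13) and (15),

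$$\frac{(P-P_{1/2})\bar v_1(x)}{\Delta t}=\frac38a_1(x)-\Big(\frac12+\theta\Big)e_1(x)+\mathcal O(\delta)\ge\frac{e_1(x)}8-\frac34-C\delta.$$

By symmetry, $e_1(x)\ge(P^{N-1}|\cdot|)(0)-1$, and the right side tends to $\sqrt{2T/\pi}-1>24$. Since $j(1/2)=3/2$ and $v_1\le\bar v_1$, we obtain
$$\bar v_0(x)-v_0(x)\ge S^1\bar v_1(x)-S^{1/2}\bar v_1(x)\ge\Delta t/2.$$
The measure of the set of such $x$ tends to $1/2$, and $\bar v_0\ge v_0$ everywhere. ∎

Let $r_n=S^1v_{n+1}-v_n\ge0$ be the gain made at step $n$. Then

$$\bar v_n-v_n=\sum_{i<N-n}P^ir_{n+i}.\tag{16}$$

The next lemma shows that the total gain cannot be concentrated on a few steps. It is analogous to the Lewy–Stampacchia inequality for obstacle problems [14].

**Lemma 5.2.** *We have $r_n\le C\Delta t^2$.*

*Proof.* Let $\chi(y)=s^{-2}(s-|y|)_+$ and $\phi_n=\chi*\bar v_n-(T-t_n)s^2$. By (14), $\phi_n''=2(P-I)\bar v_n/\Delta t\le2$. By (15), $|\bar v_n-\phi_n|\le C\Delta t$. Since $\chi*h\le h+s^2$, we have $\phi_n\le S^1\phi_{n+1}$. Together with (13), this gives
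$$\phi_n\le S^u\phi_{n+1}-(1-u)\Delta t\quad\text{for all }u.$$
Fix $x$, and let $u$ be a minimizer in (2) at $(n,x)$. Then

$$(v_n-\phi_n)(x)\ge P_u(v_{n+1}-\phi_{n+1})(x)+(1-u)\Delta t.\tag{17}$$

In particular $v_n\ge\phi_n$, because $v_N=\phi_N=0$.

For $n\le N-2$, keep this $u$ fixed and use $v_{n+1}\le S^uv_{n+2}$ and $v_{n+1}=S^1v_{n+2}-r_{n+1}$. We find

$$\begin{aligned}r_n(x)&\le(S^1S^uv_{n+2}-S^uS^1v_{n+2})(x)+P_ur_{n+1}(x)\\&=\Delta t\,(P-P_u)h(x)+P_ur_{n+1}(x)\\&\le(1-u)\Delta t^2+P_ur_{n+1}(x).\end{aligned}$$

Since $r_{N-1}=0$, comparison with (17) gives, by backward induction,
$$r_n\le\Delta t\,(v_n-\phi_n)\le\Delta t\,(\bar v_n-\phi_n)\le C\Delta t^2.\qquad∎$$

It follows that deviations are frequent. We also need them to be of a fixed size.

**Lemma 5.3.** *There are $A,c_0,c_1,\eta>0$ and, for large $N$, Borel sets $E_n\subset[-A,A]$ with $\Delta t\sum_{n<N}|E_n|\ge c_1$, such that*

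$$x\in E_n\ \text{ and }\ S^uv_{n+1}(x)<v_n(x)+c_0\Delta t^2\quad\Longrightarrow\quad u<1-\eta.$$

*Proof.* By Lemma 5.1, (16), and the symmetry of $P$,
$$\sum_{n<N}\int r_n\,P^n\mathbf 1_{[-1,1]}\,dx\ge\Delta t/5.$$
The function $P^n\mathbf 1_{[-1,1]}$ is at most one and has integral two. Its integral outside $[-A,A]$ is at most $2T/(A-1)^2$. By Lemma 5.2, we can choose $A$ large and $c_0$ small so that the points with $|x|>A$ or $r_n(x)<c_0\Delta t^2$ contribute at most $\Delta t/10$. By Lemma 5.2 again, the sets
$$E_n'=\{|x|\le A:\ r_n(x)\ge c_0\Delta t^2\}$$
satisfy $\Delta t\sum_n|E_n'|\ge2c_1$ for some $c_1>0$.

Write $v=v_{n+1}$, and suppose that $S^uv(x)<S^1v(x)$ for some $u\in[1-\eta,1)$. By (13), the average of $v''([x-y,x+y])$ over $y\in[us,s]$ exceeds $6s$.

We compare this with intervals of length exactly $2s$. Put $U(x)=v(x+s)-v(x-s)$, and define $\bar U$ in the same way from $\bar v_{n+1}$. By (15), $\bar U'\le4s+C\delta^2$ a.e. By (16) and Lemmas 4.1 and 5.2,
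$$|U-\bar U|\le C\Delta t^2\sum_{i<N}(i+1)^{-1/2}\le C\delta^3.$$
Hence the average of $v''([x+y-s,x+y+s])$ over $y\in[0,\eta s]$ is
$$\frac{U(x+\eta s)-U(x)}{\eta s}\le4s+\frac{C\delta^2}\eta\le5s$$
for large $N$.

The intervals in these two averages differ only within distance $\eta s$ of the points $x\pm s$. That neighborhood must therefore have $|v''|$-mass at least $s$. Now $|v'|\le T$ and $v''\le T$, so $|v''|([-A-1,A+1])\le C$. By Fubini's theorem, the points $x\in[-A,A]$ for which the neighborhood has mass at least $s$ form a set of measure at most $C\eta$.

Choose $\eta$ with $CT\eta\le c_1$, and let $E_n$ be $E_n'$ with this set removed. On $E_n$, the hypothesis of the lemma implies $S^uv(x)<S^1v(x)$, and hence $u<1-\eta$. ∎

**Theorem 5.4.** *Let $L\in\{2,3\}$ in Example 1. There is $c>0$ such that every sequence of optimal discrete feedbacks satisfies*

$$\liminf_{N\to\infty}\big(J(\hat u)-V(0,0)\big)\ge c.$$

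*The same holds if $S^{u_n(x)}v_{n+1}(x)-v_n(x)=o(\Delta t^2)$, uniformly in $n$ and locally uniformly in $x$. This includes the grid scheme of Proposition 3.2 with $\Delta x=o(\Delta t^3)$.*

*Proof.* The last sentence follows from Proposition 3.2 and (4). For the rest, let $\mathcal R=\mathbb E\int_0^T(1-\hat u_t)\,dt$. By (12) it suffices to bound $\mathcal R$ from below. Lemma 5.3 gives
$$\mathcal R\ge\eta\,\Delta t\sum_{n<N}\mathbb P(x_{t_n}\in E_n).$$

For $1\le n<N$ and $t$ in the first half of $[t_{n-1},t_n)$, put
$$f(t,x)=\delta^{-1}\big|E_n\cap[x-\delta/2,x+\delta/2]\big|,$$
and put $f=0$ at other times. For such $t$, the law of $x_{t_n}$ given $\mathcal F_t$ is Gaussian with mean $x_t$ and variance in $[\delta^2/8,\delta^2]$. Hence
$$\mathbb E\int_0^Tf(t,x_t)\,dt\le C\mathcal R.$$

Let $\psi$ be the bounded solution of $\psi_t+\frac12\psi_{xx}=-f$ with $\psi(T,\cdot)=0$. The function $f$ takes values in $[0,1]$, vanishes for $|x|>A+1$, and has integral at least $c_1/3$. Positivity of the heat kernel gives $\psi(0,0)\ge c_2>0$, independently of $N$. The parabolic Calderón–Zygmund inequality [15] gives $\|\psi_{xx}\|_4\le C\|f\|_4\le C$.

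By Itô's formula, the Cauchy–Schwarz inequality, and (F2) applied to $\psi_{xx}^2$,

$$c_2\le\psi(0,0)=\mathbb E\int_0^T\Big(f+\tfrac12(1-\hat u_t^2)\psi_{xx}\Big)(t,x_t)\,dt\le C\mathcal R+C\sqrt{\mathcal R}.$$

Thus $\mathcal R$ is bounded away from zero. ∎

In this example the optimal discrete feedback is worse than a constant control, for all sufficiently small time steps.

**Example 2.** The kink of $h$ is not essential. Let $d=2$, $T=1000$, and $(u,u')\in[1/2,1]\times[-1,1]$. Starting from the origin, consider

$$dx_t=u_t\,dW_t^1,\qquad dy_t=u_t'\tanh x_t\,dt+dW_t^2,\qquad J=\mathbb E\Big[\int_0^T3(1-u_t)\,dt+y_T\Big].$$

The data are real analytic, are affine in the control, and satisfy Assumption 2.1. Minimizing over $u'$ shows that the continuous and discrete values are $y+V(t,x)$ and $y+v_n(x)$, with $V$ and $v_n$ from Example 1. Inequality (12) still holds. The first component of any optimal discrete feedback minimizes $S^uv_{n+1}(x)$, so it is less than $1-\eta$ whenever $x\in E_n$. The proof of Theorem 5.4 uses no other property of the feedback, so the loss stays bounded away from zero for $L=2,3$.

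For the same reason, we may add independent Brownian coordinates to Example 1. With Theorem 4.5, this gives the following characterization.

**Corollary 5.5.** *Fix $d\ge1$ and $L\ge2$. The losses of optimal discrete feedbacks tend to zero for every problem satisfying Assumption 2.1 if and only if $L\ge4$.*

**Example 3.** The one-step problems in Example 1 are not convex, so a gradient iteration need not find their minimizers. We now give a convex problem on which the iteration itself fails. Let $d=1$, $T=1$, $x_0=0$, $\mathcal C=\mathbb R$, and

$$dx_t=u_t\,dW_t,\qquad h=0,\qquad j(u)=-u,\qquad k(x)=\tfrac12(|x|-1)_+^2.$$

This problem satisfies the standing assumption of [8], though not our Assumption 2.1. We use the step sizes $\rho_i=1/\sqrt i$ chosen in [8, section 5].

**Proposition 5.6.** *In Example 3, run Algorithm 2 of [8] with $L=2$ at every $x\in\mathbb R$, without spatial interpolation. At each time level start from $u=0$. Then the iteration converges to an optimal discrete feedback, and the loss of this feedback has a positive lower limit as $N\to\infty$.*

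*Proof.* Let $Z_m$ be the sum of $m$ independent copies of $\delta\xi$, and define the intervals

$$X_n(p)=p+\mathbb E\operatorname{sgn}(p+Z_{N-n})+\mathbb P(p+Z_{N-n}=0)\,[-1,1],$$

with $\operatorname{sgn}0=0$. The inverse $p_n$ of $X_n$ is a nondecreasing $1$-Lipschitz function. We have $p_N=k'$ and
$$X_n(p)=\tfrac12\big(X_{n+1}(p+\delta)+X_{n+1}(p-\delta)\big).$$

Suppose the algorithm has produced the costate $p_{n+1}$. By (5), its gradient at $x$ is
$$u\mapsto\frac{p_{n+1}(x+u\delta)-p_{n+1}(x-u\delta)}{2\delta}-1.$$
This function is nondecreasing and $1$-Lipschitz, equals $-1$ at zero, and tends to $+\infty$. Since $\rho_i\le1$ and $\sum_i\rho_i=\infty$, the iterates increase to its smallest zero $u_n(x)\ge1$. This is a minimizer of the convex one-step cost.

A number $u$ is a zero exactly when $x\pm u\delta\in X_{n+1}(p\pm\delta)$ for some $p$. In that case $p$ is the new costate and $x\in X_n(p)$. Thus the algorithm produces $p_n$, and

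$$\delta\,u_n(x)=\max\big\{\min X_{n+1}(p+\delta)-x,\ x-\max X_{n+1}(p-\delta)\big\},\qquad p=p_n(x).\tag{18}$$

The same inclusions give $\delta u_n(x)\le\delta+\mathbb P(|p+Z_{N-n-1}|\le\delta)$. Hence $1\le u_n\le C$ for $t_n\le1/2$.

For such $n$, let $p$ be an atom of $Z_{N-n}$ with $|p|\le2$. By the de Moivre–Laplace theorem, the interval $X_n(p)$ has length at least $c\delta$. Consecutive intervals of this kind are $2\delta$ apart. On each of them, (18) shows that $u_n$ has slope $\pm1/\delta$, with at most one change of sign. So every $x\in[-1,1]$ is within $C\delta$ of an interval of length $c\delta$ on which $u_n$ is affine with slope $\pm1/\delta$.

Since $\mathbb E\,x_t^2\le Ct$ for $t\le1/2$, there is $t_*\in(0,1/4]$ with $\mathbb P(|x_t|\le1)\ge1/2$ for $t\le t_*$. Given $\mathcal F_{t_{n-1}}$, the variable $x_{t_n}$ is Gaussian with mean $x_{t_{n-1}}$ and standard deviation in $[\delta,C\delta]$. Consequently,

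$$\mathbb E\operatorname{Var}\big(u_n(x_{t_n})\mid\mathcal F_{t_{n-1}}\big)\ge c,\qquad0<t_n\le t_*.\tag{19}$$

On the other hand, the Itô isometry gives $J(u)=\mathbb E[k(x_1)-x_1W_1]$. The function
$$\Phi(x,w)=k(x)-xw+\tfrac12w^2+|w|$$
is nonnegative, and for $w\ne0$ it vanishes only at $x=w+\operatorname{sgn}w$. The terminal state $x_1^*=W_1+\operatorname{sgn}W_1$ is attained by
$$u_t^*=1+2\big(2\pi(1-t)\big)^{-1/2}e^{-W_t^2/(2(1-t))}.$$
So $u^*$ is optimal, and the loss of any control equals $\mathbb E\,\Phi(x_1,W_1)$.

Suppose the loss of $\hat u$ tends to zero along a subsequence. Then $x_1\to x_1^*$ in probability. The convergence also holds in $L^2$, because $x^2\le C(\Phi(x,w)+1+w^2)$. Hence $\mathbb E\int_0^1|\hat u_t-u_t^*|^2dt\to0$. Since $u^*$ is mean square continuous on $[0,1/2]$,
$$\Delta t\sum_{0<t_n\le t_*}\mathbb E\big|u_n(x_{t_n})-u^*_{t_{n-1}}\big|^2\to0.$$
This contradicts (19). ∎

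## 6. Conclusion.

We have studied the cost, for the true diffusion, of feedback laws computed with a fixed Gauss–Hermite rule. Under Assumption 2.1 the discrete values converge for every $L\ge2$. The optimal discrete feedback, however, is asymptotically optimal for all such problems exactly when $L\ge4$, because this is when the nodes cease to lie on a lattice. The exponent in Theorem 4.5 is not explicit, and we do not claim that it is sharp. Whether four nodes also suffice for degenerate diffusions remains open.

## REFERENCES

[1] G. Barles and P. E. Souganidis, *Convergence of approximation schemes for fully nonlinear second order equations*, Asymptotic Anal., 4 (1991), pp. 271–283.

[2] J. F. Bonnans, J. Gianatti, and F. J. Silva, *On the time discretization of stochastic optimal control problems: The dynamic programming approach*, ESAIM Control Optim. Calc. Var., 25 (2019), 63.

[3] F. Camilli and M. Falcone, *An approximation scheme for the optimal control of diffusion processes*, RAIRO Modél. Math. Anal. Numér., 29 (1995), pp. 97–122.

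[4] K. Debrabant and E. R. Jakobsen, *Semi-Lagrangian schemes for linear and fully non-linear diffusion equations*, Math. Comp., 82 (2013), pp. 1433–1462.

[5] F. Diener and M. Diener, *Asymptotics of the price oscillations of a European call option in a tree model*, Math. Finance, 14 (2004), pp. 271–293.

[6] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, FL, 1992.

[7] A. Friedman, *Stochastic Differential Equations and Applications*, Vol. 1, Academic Press, New York, 1975.

[8] B. Gong, W. Liu, T. Tang, W. Zhao, and T. Zhou, *An efficient gradient projection method for stochastic optimal control problems*, SIAM J. Numer. Anal., 55 (2017), pp. 2982–3005.

[9] E. R. Jakobsen, A. Picarelli, and C. Reisinger, *Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems*, Electron. Commun. Probab., 24 (2019), 59.

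[10] A. Javeed and J. Milz, *Sampling Error in Time-Discretized Stochastic Optimal Control*, preprint, arXiv:2611.31632, 2026.

[11] N. V. Krylov, *Controlled Diffusion Processes*, Springer, New York, 1980.

[12] N. V. Krylov, *Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies*, Electron. J. Probab., 4 (1999), 2.

[13] H. J. Kushner and P. Dupuis, *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd ed., Springer, New York, 2001.

[14] H. Lewy and G. Stampacchia, *On the smoothness of superharmonics which solve a minimum problem*, J. Analyse Math., 23 (1970), pp. 227–236.

[15] G. M. Lieberman, *Second Order Parabolic Differential Equations*, World Scientific, Singapore, 1996.

[16] T. Lindvall, *Lectures on the Coupling Method*, Wiley, New York, 1992.

[17] A. Picarelli and C. Reisinger, *Probabilistic error analysis for some approximation schemes to optimal control problems*, Systems Control Lett., 137 (2020), 104619.

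[18] S. Pradhan and S. Yüksel, *Discrete-Time Approximations of Controlled Diffusions with Infinite Horizon Discounted and Average Cost*, preprint, arXiv:2502.05596, 2025.

[19] J. B. Walsh, *The rate of convergence of the binomial tree scheme*, Finance Stoch., 7 (2003), pp. 337–361.

[20] L. Wang, *On the regularity theory of fully nonlinear parabolic equations: II*, Comm. Pure Appl. Math., 45 (1992), pp. 141–178.

[21] J. Yong and X. Y. Zhou, *Stochastic Controls: Hamiltonian Systems and HJB Equations*, Springer, New York, 1999.
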